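# On Random Matrix Averages Involving Complex Powers of CβE Characteristic Polynomials, with a Series for the Sine$_\beta$ Correlation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averages of non-integer powers of characteristic polynomials, taken at points a few level spacings apart, describe many observables of chaotic quantum systems. They also contain the correlation functions of the Sine$_\beta$ process. We evaluate their large-$N$ limit in the circular $\beta$-ensemble for every $\beta>0$, any number of points, and complex exponents whose sum at each point has real part above $-1$. The answer is an explicit, absolutely convergent series of integrals of Jack hypergeometric functions over bounded regions. It applies directly when the total exponent satisfies a non-resonance condition. Otherwise the limit is the mean of the series over a small circle in one exponent. We deduce series for all correlation functions, the Laplace functional and the gap probability of Sine$_\beta$. These hold as they stand for all irrational $\beta$ outside a set of Hausdorff dimension zero, and in averaged form for the remaining $\beta$.

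## 1. Motivations, background and results

### 1.1 Introduction

This article evaluates the large-$N$ limit of the averages

$$
\mathcal C_N=\Big\langle\prod_{j=1}^k Z(v_j)^{a_j}Z^*(v_j)^{b_j}\prod_{n=1}^N h(x_n)\Big\rangle_{C\beta E}. \tag{1}
$$

The brackets refer to points $z_1,\dots,z_N$ on the unit circle with density proportional to $\prod_{j<l}|z_j-z_l|^\beta$. We put $\theta=\beta/2$ and use the local coordinate

$$
z(x)=\frac{2N+ix}{2N-ix}=e^{ix/N+O(N^{-3})},\qquad z_n=z(x_n),
$$

in which the mean spacing near the origin tends to $2\pi$. With principal branches,

$$
Z(v)^a=\prod_n\Big(1-\frac{z_n}{z(v)}\Big)^a\quad(\operatorname{Im}v\le0),\qquad
Z^*(v)^b=\prod_n\Big(1-\frac{z(v)}{z_n}\Big)^b\quad(\operatorname{Im}v\ge0). \tag{2}
$$

The complex parameters $v_j,a_j,b_j$ and the function $h$ do not depend on $N$. We assume:

**(i)** $\operatorname{Re}v_1<\dots<\operatorname{Re}v_k$ and $\operatorname{Re}(a_j+b_j)>-1$. Moreover $a_j=0$ if $\operatorname{Im}v_j>0$, and $b_j=0$ if $\operatorname{Im}v_j<0$.

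**(ii)** Either $h\equiv1$, or all $v_j$ are real and $h$ is a bounded measurable function equal to $1$ outside a bounded interval.

For $\beta=1$ and exponents $1$ and $-1/2$, Eq. (1) is the circular counterpart of the GOE averages whose systematic evaluation was proposed by Fyodorov and Nock [1]. They noted that fractional powers taken from both sides of the spectrum produce the modulus and the sign of the determinant. For general $\beta$ this observation leads to a much older problem: the choice $a_j=b_j=\theta$ gives the correlation functions of the log-gas. We solve the two problems together, in Theorem 1 and Corollary 2. The sign factor $-1$ of the orthogonal case becomes the monodromy $e^{i\pi\beta}$, which organises the whole calculation.

### 1.2 Motivations and background

- **Products and ratios of characteristic polynomials.** Integer powers at $\beta=1,2,4$ have determinantal or Pfaffian averages [2]. Inverse square roots for the GOE were treated in [3]. Cases with up to two numerators and four square roots were treated in [1], with applications to level curvatures, resonances and the $K$-matrix. For general $\beta$, positive integer powers have known bulk limits [4]. Ratios with exponents $1$ and $-\beta/2$ have super-Jack expansions at finite $N$ [5] and obey deformed Calogero–Moser equations in the limit [6].

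- **Merging Fisher–Hartwig singularities.** For $\beta=2$, the average (1) is a Toeplitz determinant, and two merging singularities are described by Painlevé V [7]. For Fisher–Hartwig asymptotics at general $\beta$ see [8].

- **Correlation functions of Sine$_\beta$.** The points $x_n$ converge in law to the Sine$_\beta$ process [9–11]. Beyond $\beta=1,2,4$, Forrester found its correlation functions for even $\beta$ [12, 13]. For rational $\beta$, Ha obtained the two-point function [14] and Okounkov derived the higher ones [15]. For arbitrary $\beta$ there are probabilistic representations, through a diffusion for two points [16] and through the Hua–Pickrell stochastic zeta function for any number [17]. See [18] and its references for recent work on their asymptotics. We know of no earlier explicit evaluation of these expectations at irrational $\beta$.

- **Gap probabilities.** For $\beta=2$, Gamayun, Iorgov and Lisovyy [19] wrote the sine-kernel determinant as a sum of powers $s^{m^2}$ times power series in the length $s$. Eq. (13) below has the same shape for general $\beta$.

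Our method combines several existing ideas. Separating particles on two scales is the expansion by regions of [20]. The contour manipulations go back to Dotsenko and Fateev [21], and their quantum-group structure to [22, 23]. The operator $\Pi$ in Section 2.2 is a $q$-version of the extremal projector of [24]. The remaining integrals are those of Morris and Kadell [13, 25].

### 1.3 The results

Write

$$
A=\sum_j a_j,\quad B=\sum_j b_j,\quad S=A+B,\quad q=e^{i\pi\beta},\quad \epsilon_+=e^{2\pi iA},\quad \epsilon_-=e^{-2\pi iB}.
$$

Let $x\prec y$ mean $\operatorname{Re}x<\operatorname{Re}y$. For $t_1\prec\dots\prec t_m$ put $\Delta(t)^\beta=\prod_{j<l}(t_l-t_j)^\beta$. If $h\equiv1$, let $J$ be the polygonal line through $v_1,\dots,v_k$. Otherwise let $J$ be a compact real interval that contains the $v_j$ and outside which $h=1$. Set

$$
g(x)=\prod_j\big(-i(x-v_j)\big)^{a_j}\big(i(x-v_j)\big)^{b_j},\qquad
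\alpha_+(x)=\prod_{v_j\prec x}e^{2\pi ia_j},\qquad
\alpha_-(x)=\prod_{v_j\prec x}e^{-2\pi ib_j}. \tag{3}
$$

The answer has three ingredients.

- **A trigonometric weight.** For $D=\{d_1<\dots<d_r\}\subset\{1,\dots,m\}$, let $d'_1<\dots<d'_{m-r}$ be the complement of $D$. Then

$$
w_m(t)=\sum_D\prod_{l=1}^r\frac{(\epsilon_+q^{m-l}-1)\big(q^{d_l-l}\alpha_+(t_{d_l})-q^{1-d_l}\alpha_-(t_{d_l})\big)}{\epsilon_+q^{m-l}-\epsilon_-q^{1-m}}
\prod_{l=1}^{m-r}\big(h(t_{d'_l})-q^{l-1}\alpha_+(t_{d'_l})\big). \tag{4}
$$

- **A confluent hypergeometric function.** Let $P_\lambda$ be the monic Jack function with Macdonald's parameter $1/\theta$ [26], written as a polynomial in the power sums $p_r$. Put

$$
[a]_\lambda=\prod_{(j,l)\in\lambda}\big(a+l-1-\theta(j-1)\big),\qquad
H_\lambda=\prod_{(j,l)\in\lambda}\big(\lambda_j-l+\theta(\lambda'_l-j)+1\big),
$$

and

$$
\begin{gathered}
\Psi_m(t)=e^{-i\sum_ja_jv_j-i\theta\sum_lt_l}\sum_\lambda\frac{[-A-\theta m]_\lambda}{[-S-\beta m]_\lambda}\frac{P_\lambda}{H_\lambda},\\
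p_r=-\frac{(-i\theta)^r}{\theta}\Big(\sum_j(a_j+b_j)v_j^r+\beta\sum_{l=1}^mt_l^r\Big).
\end{gathered}\tag{5}
$$

- **Constants.** Put $\gamma=\Gamma(1+\theta)/(2\pi\theta^\theta)$ and

$$
\mu_n(A,B)=\prod_{j=0}^{n-1}\frac{\Gamma(1+A+B+\theta j)\,\Gamma(1+\theta j)}{\Gamma(1+A+\theta j)\,\Gamma(1+B+\theta j)},\qquad
\mu(A,B)=\lim_{n\to\infty}n^{-AB/\theta}\mu_n(A,B). \tag{6}
$$

The limit exists away from the poles, since the $j$-th factor is $1+AB/(\theta j)+O(j^{-2})$.

Let $\|x\|$ be the distance from $x$ to $\mathbb Z$. Call $S$ *non-resonant* if for some $C_0$

$$
\|S+\theta n\|\ge e^{-C_0(n+1)}\qquad\text{for all integers }n\ge0. \tag{7}
$$

For every $\beta$, this holds for all non-real $S$ and almost all real $S$.

**Theorem 1.** *Let $\beta>0$ and assume (i) and (ii). Then $\mathcal C=\lim_{N\to\infty}N^{-AB/\theta}\mathcal C_N$ exists.*

*(a) If $S$ is non-resonant, each $\Psi_m$ is entire and*

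$$
\mathcal C=\sum_{m=0}^\infty\gamma^m\,\mu(A+\theta m,B+\theta m)
\int_{\substack{t_1\prec\dots\prec t_m\\ t_l\in J}}w_m(t)\,\Psi_m(t)\,\Delta(t)^\beta\prod_{l=1}^mg(t_l)\,dt_l. \tag{8}
$$

*The $m$-th term is $O(e^{Cm^2}m^{-\theta m^2})$.*

*(b) In general, add $\varepsilon$ to one exponent that (i) does not force to vanish. For almost every small $\delta>0$, the resulting series (8) converges uniformly on $|\varepsilon|=\delta$, and $\mathcal C$ is its mean over this circle.*

At non-real points, one further average removes the restrictions on $\operatorname{Re}v_j$ and $\operatorname{Re}(a_j+b_j)$; see Section 2.5.

We turn to the special cases motivated above.

- **The Sine$_\beta$ process.** Call $\beta$ *generic* if $\|\theta n\|\ge e^{-Cn}$ for some $C$ and all $n\ge1$. Every non-generic $\beta$ is rational or a Liouville number, so these form a set of Hausdorff dimension zero. For real $y_1,\dots,y_M$ define

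$$
\begin{gathered}
\tau_M(y)=c_M|\Delta(y)|^\beta e^{-i\theta\sum_l y_l}\sum_\lambda\frac{[-\theta M]_\lambda}{[-\beta M]_\lambda}\frac{P_\lambda}{H_\lambda},\qquad p_r=-2\sum_l(-i\theta y_l)^r,\\
c_M=\gamma^M\mu(\theta M,\theta M)=\theta^{\theta M(M-1)}\prod_{j=0}^{M-1}\frac{\Gamma(1+\theta)\,\Gamma(1+\theta j)}{2\pi\,\Gamma(1+\theta(M+j))}.
\end{gathered}\tag{9}
$$

After transposing partitions, this is the expression Forrester obtained for the correlation function at even $\beta$. For generic $\beta$ it is the first term of a series.

**Corollary 2.** *Let $\beta$ be generic. The correlation functions of Sine$_\beta$, normalised by $\rho_1=1/2\pi$, are given for $v_1<\dots<v_k$ by*

$$
\rho_k(v)=\tau_k(v)+\sum_{m\ge1}\int_{v_1<t_1<\dots<t_m<v_k}w_m(t)\,\tau_{k+m}(v,t)\,dt, \tag{10}
$$

*where (4) is taken with $h=1$, $\alpha_\pm(t)=q^{\pm\#\{j:\,v_j<t\}}$ and $\epsilon_\pm=q^{\pm k}$.*

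*If $h$ is bounded, piecewise continuous and equal to $1$ outside a compact interval $J$, then*

$$
\mathbb E\prod_{x\in\mathrm{Sine}_\beta}h(x)=1+\sum_{m\ge1}\int_{\substack{t_1<\dots<t_m\\ t_l\in J}}w_m(t)\,\tau_m(t)\,dt, \tag{11}
$$

*where (4) is taken with $\alpha_\pm=\epsilon_\pm=1$ and restricted to $1\notin D$.*

*For every $\beta>0$, both quantities are given by Theorem 1(b). Namely, $\rho_k=\gamma^k|\Delta(v)|^\beta\,\mathcal C$ with $a_j=b_j=\theta$ and $h=1$, while the left side of (11) is $\mathcal C$ with $k=1$ and $v_1=a_1=b_1=0$.*

- **The pair correlation.** For generic $\beta$ and separation $x>0$, Eq. (10) gives $\rho_2=\sum_{M\ge2}x^{\theta M(M-1)+M-2}f_M(x)$ with entire functions $f_M$. The series begins

$$
\rho_2=c_2x^\beta\Big(1-\frac{\beta^2x^2}{40(2\beta-1)}+\cdots\Big)
+c_3\Big(1-\frac1{\cos\pi\beta}\Big)\frac{\Gamma(1+\beta)^2}{\Gamma(2+2\beta)}\,x^{3\beta+1}(1+\cdots)+\cdots. \tag{12}
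$$

Appendix B compares this with the known cases.

- **The gap probability.** For generic $\beta$, the probability that $[0,s]$ contains no point is

$$
\begin{gathered}
E_\beta(s)=1+\sum_{m\ge1}\omega_m\int_{0<t_1<\dots<t_m<s}\tau_m(t)\,dt,\\
\omega_m=(-1)^mq^{m(m-1)/2}\sum_{r=0}^{m-1}q^r\frac{(q^{1-m};q)_r^2\,(q^{-m};q)_r}{(q;q)_r\,(q^{2-2m};q)_r},
\end{gathered}\tag{13}
$$

where $(x;q)_r=\prod_{l=0}^{r-1}(1-xq^l)$. Thus $\omega_1=-1$, $\omega_2=1$ and $\omega_3=-1/\cos\pi\beta$. The $m$-th term is $s^{m+\theta m(m-1)}$ times an entire function of $s$.

- **Half-integer powers and their analogues.** For the exponents studied in [1] the sum over $m$ is finite.

**Corollary 3.** *Let $h\equiv1$ and $a_j\in\mathbb Z-\theta n_j$ with integers $n_j\ge0$. Then, for non-resonant $S$, the terms of (8) with $m>\sum_j n_j$ vanish.*

The $b_j$ are unrestricted here, so one of them can be used for the averaging in Theorem 1(b). For $\beta=1$, take any number of numerators, any number of square roots in the denominator with argument above the real axis, and $L$ with argument below it. Then at most $L+1$ terms survive.

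## 2. Derivation of the main results

We first prove an exact version of (8) at finite $N$. In each of its terms, $m$ particles stay on $J$. The other $N-m$ lie on contours that avoid $J$ and can be integrated out.

### 2.1 Reduction to an ordered integral

We use the Morris integral [13]: for $\operatorname{Re}(A+B)>-1$,

$$
M_n(A,B):=\int\prod_{j<l}|z_j-z_l|^\beta\prod_{l=1}^n(1-z_l)^A(1-\bar z_l)^B\frac{|dz_l|}{2\pi}
=\frac{\Gamma(1+\theta n)}{\Gamma(1+\theta)^n}\,\mu_n(A,B).
$$

Elsewhere $M_n$ denotes the meromorphic continuation. Put $\nu=\theta(N-1)+1$ and

$$
W(x)=\Big(1-\frac{ix}{2N}\Big)^{-A-\nu}\Big(1+\frac{ix}{2N}\Big)^{-B-\nu},\qquad
V_N=\prod_j\Big(1+\frac{iv_j}{2N}\Big)^{-Na_j}\Big(1-\frac{iv_j}{2N}\Big)^{-Nb_j}.
$$

We have

$$
1-\frac{z(x)}{z(v)}=\frac{-i(x-v)}{N(1-ix/2N)(1+iv/2N)},\qquad |dz|=\frac{dx}{N(1+x^2/4N^2)}.
$$

Hence

$$
\mathcal C_N=\frac{N!\,V_N\,N^{-N(S+\nu)}}{(2\pi)^NM_N(0,0)}\,\mathcal I,\qquad
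\mathcal I=\int_{x_1\prec\dots\prec x_N}\Delta(x)^\beta\prod_n(ghW)(x_n)\,dx_n. \tag{14}
$$

Fix $R$ with $J\subset\{|x|<R/2\}$, and let $N>R$. Let $I$ be the polygonal line through $-R,v_1,\dots,v_k,R$. Together with $\mathbb R\setminus[-R,R]$, it is the graph $x+i\psi(x)$ of a piecewise linear function $\psi$.

We may integrate over this graph in (14). There is nothing to prove unless some $v_j$ is non-real, and then $h\equiv1$. Put $y(x)=x+i\eta\psi(x)$ with $0\le\eta<1$. This curve does not meet the vertical cuts of $g$ that start at non-real points. Denoting the integrand by $f$, we have

$$
\partial_\eta\Big(f\prod_ny'(x_n)\Big)=\sum_n\partial_{x_n}\Big(i\psi(x_n)\,f\prod_{l\ne n}y'(x_l)\Big).
$$

The right side integrates to zero, because $f$ vanishes when two variables coincide and $\psi$ has compact support. Finally let $\eta\to1$. Dominated convergence applies by (i), since $|y(x)-v_j|\ge|x-\operatorname{Re}v_j|$.

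### 2.2 An algebraic decomposition

In Sections 2.2 and 2.3 we assume that $\theta$ is irrational and $S$ is non-resonant. Write $[r]_q=(1-q^r)/(1-q)$ and $[r]_q!=[1]_q\cdots[r]_q$.

For a function $U$ on $I^n$ define

$$
(F_\pm U)(t_1,\dots,t_{n+1})=\sum_{d=1}^{n+1}q^{\pm(d-1)}\alpha_\pm(t_d)\,U(t_1,\dots,\widehat{t_d},\dots,t_{n+1}),
$$

$$
(TU)(t_1,\dots,t_{n-1})=U(t_1,\dots,t_{n-1},R),
$$

with $TU=0$ if $n=0$. Let $F=F_+-F_-$. Since $\alpha_\pm(R)=\epsilon_\pm$, separating the term $d=n+1$ gives

$$
(TF-FT)U=(\epsilon_+q^n-\epsilon_-q^{-n})U. \tag{15}
$$

With $D$ as in (4), the powers of $F$ are

$$
(F^rU)(t)=[r]_q!\sum_{|D|=r}\prod_{l=1}^r\big(q^{d_l-l}\alpha_+(t_{d_l})-q^{1-d_l}\alpha_-(t_{d_l})\big)\,U(t_{d'_1},t_{d'_2},\dots). \tag{16}
$$

To see this, note that $t_{d_l}$ has $d_l-l+k_l$ variables on its left at the moment it is inserted. Here $k_l$ counts those among $t_{d_1},\dots,t_{d_{l-1}}$ that were inserted earlier. The $r!$ orders of insertion correspond bijectively to the sequences with $0\le k_l<l$. Summing over each $k_l$ gives (16). Omitting $\alpha_-$ gives the formula for $F_+^r$.

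Define

$$
\sigma_{m,r}=\sum_{n=m}^{m+r-1}(\epsilon_+q^n-\epsilon_-q^{-n})=[r]_q\big(\epsilon_+q^m-\epsilon_-q^{1-m-r}\big),\qquad
\kappa_{m,r}=\prod_{l=1}^r\frac{1-\epsilon_+q^{m+l-1}}{\sigma_{m,l}}.
$$

Our assumptions ensure that $\sigma_{m,r}\ne0$ for $r\ge1$. We will need the relation

$$
\kappa_{m,r}(A,B)=\kappa_{0,r}(A+\theta m,B+\theta m), \tag{17}
$$

which is immediate from the definitions.

**Lemma 1.** *For every $n\ge0$,*

$$
h(t_1)\cdots h(t_n)=\sum_{m+r+s=n}\frac{\kappa_{m,r}}{[s]_q!}\,(F_+^sF^rw_m)(t). \tag{18}
$$

*On ordered tuples, $w_m$ vanishes unless all its arguments lie on $J$.*

*Proof.* Let $u_n(t)=\prod_{l=1}^n\big(h(t_l)-q^{l-1}\alpha_+(t_l)\big)$. Go through the factors on the left of (18) in order, and split each as

$$
h=q^j\alpha_++(h-q^j\alpha_+),
$$

where $j$ is the number of earlier factors in which the second summand was chosen. Comparison with the formula for $F_+^s$ gives

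$$
h^{\otimes n}=\sum_s\frac{F_+^su_{n-s}}{[s]_q!}.
$$

Also $Tu_n=(1-\epsilon_+q^{n-1})u_{n-1}$, because $h(R)=1$.

Define $\tilde w_n$ recursively by $u_n=\sum_{m+r=n}\kappa_{m,r}F^r\tilde w_m$. Then (18) holds with $\tilde w$ in place of $w$.

We claim that $T\tilde w_n=0$. If this holds for all $m<n$, then (15) gives $TF^r\tilde w_m=\sigma_{m,r}F^{r-1}\tilde w_m$ for those $m$. Therefore

$$
T\tilde w_n=(1-\epsilon_+q^{n-1})\Big(u_{n-1}-\sum_{r\ge1}\kappa_{n-r,r-1}F^{r-1}\tilde w_{n-r}\Big)=0.
$$

To compute $\tilde w_n$, consider on functions of $n$ variables the operator

$$
\Pi=\sum_{r=0}^n\pi_rF^rT^r,\qquad \pi_r=\prod_{l=1}^r\frac{-1}{\sigma_{n-l,l}}.
$$

On functions of $n-1$ variables, (15) gives $T^rF=FT^r+\sigma_{n-r,r}T^{r-1}$, and $T^n=0$. The sum for $\Pi F$ therefore telescopes to zero. It follows that

$$
\tilde w_n=\Pi\tilde w_n=\Pi u_n=\sum_{r=0}^n\pi_r\prod_{l=1}^r(1-\epsilon_+q^{n-l})\;F^ru_{n-r}. \tag{19}
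$$

By (16), this is the function (4).

If $t_m$ lies to the right of $J$, then $w_m(t)=(Tw_m)(t_1,\dots,t_{m-1})=0$. If $t_1$ lies to the left of $J$, every term of (4) contains the factor $h(t_1)-\alpha_+(t_1)$ or $\alpha_+(t_1)-\alpha_-(t_1)$, and both vanish. ∎

### 2.3 Integrating out the distant particles

For a function $U$ on $I^n$, $n\le N$, let $\mathcal I[U]$ be the integral of $U\,\Delta^\beta\prod gW$ over the ordered $N$-tuples with exactly $n$ members on $I$. The function $U$ is evaluated at those members, and the others lie on $\mathbb R\setminus[-R,R]$. Then $\mathcal I=\sum_n\mathcal I[h^{\otimes n}]$, and Lemma 1 gives

$$
\mathcal I=\sum_{m=0}^N\mathcal I_m,\qquad
\mathcal I_m=\sum_{r+s\le N-m}\frac{\kappa_{m,r}}{[s]_q!}\,\mathcal I[F_+^sF^rw_m]. \tag{20}
$$

The variables inserted by $F_\pm$ can be moved off $I$. Given signs $\chi_1,\dots,\chi_d$, choose piecewise linear graphs $I_1,\dots,I_d$ from $-R$ to $R$ within $|y|\le2R$. Apart from its endpoints, $I_l$ must lie strictly below $I,I_1,\dots,I_{l-1}$ if $\chi_l=+$, and strictly above them if $\chi_l=-$.

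**Lemma 2.** *Place one variable $y_l$ on each $I_l$, the $n$ ordered arguments of $U$ on $I$, and $N-n-d$ ordered variables on $\mathbb R\setminus[-R,R]$. Use the integrand of $\mathcal I[U]$, with the following branches:*

- *$g(y_l)$ is continued along $I_l$ from $-R$;*
- *for $x$ on $I$ or on an earlier contour, $(x-y_l)^\beta$ is continued from the region $y_l\prec x$.*

*The resulting integral equals $\mathcal I[F_{\chi_d}\cdots F_{\chi_1}U]$.*

*Proof.* With the other variables fixed, the integrand is holomorphic in $y_l$ between the neighbouring contours and continuous at $\pm R$. By Cauchy's theorem we may move the contours one at a time, preserving their order, and so let them all approach $I$.

Along $I_l$ the continuation of $g$ is $g\alpha_{\chi_l}$. For $x\prec y_l$ the continuation of $(x-y_l)^\beta$ is $q^{\chi_l}(y_l-x)^\beta$. In the limit, $y_l$ thus acquires the factor $\alpha_{\chi_l}(y_l)$, and one factor $q^{\chi_l}$ for each previously present variable on $I$ to its left. This is the definition of $F_{\chi_l}$. The passage to the limit is dominated as in Section 2.1. ∎

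Apply Lemma 2 to (20) after expanding $F=F_+-F_-$. Choose contours of the form $\operatorname{Im}y=\pm c\,(R-|\operatorname{Re}y|)$ with $1<c<2$. They do not depend on the $v_j$ and lie in $|y|>R/\sqrt2$. By Lemma 1, the arguments $t_1,\dots,t_m$ of $w_m$ lie on $J$.

From now on put

$$
n=N-m,\qquad A'=A+\theta m,\qquad B'=B+\theta m,\qquad \nu'=\theta(n-1)+1.
$$

For each of the other $n$ variables $y$, the product of $g(y)$ with the interaction between $y$ and the $t_l$ equals

$$
(-iy)^{A'}(iy)^{B'}G(y),\qquad G(y)=\prod_j(1-v_j/y)^{a_j+b_j}\prod_l(1-t_l/y)^\beta.
$$

On the two half-lines this holds with principal branches. On the contours it holds with $(-iy)^{A'}(iy)^{B'}$ continued from $-R$, since $G$ is single-valued in $|y|>R/2$.

Now consider the auxiliary integral

$$
\int_{y_1<\dots<y_n}P(y)\,\Delta(y)^\beta\prod_{l=1}^n\frac{(-iy_l)^{A'}(iy_l)^{B'}\,dy_l}{(1-iy_l/2N)^{A'+\nu'}(1+iy_l/2N)^{B'+\nu'}}, \tag{21}
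$$

with $P$ symmetric. It has the form (14), with a single singular point at the origin and the extra factor $P$. Let $\mathcal L_{A',B'}[P]$ be its term $m=0$ in (20), written as in Lemma 2 on the contours just chosen. Using (17) and $A'+\nu'=A+\nu$, $B'+\nu'=B+\nu$, we obtain

$$
\mathcal I_m=\int_{\substack{t_1\prec\dots\prec t_m\\ t_l\in J}}w_m(t)\,\Delta(t)^\beta\,\mathcal L_{A',B'}[G^{\otimes n}]\prod_l(gW)(t_l)\,dt_l. \tag{22}
$$

It remains to evaluate $\mathcal L$. Let $P$ be a symmetric polynomial in the variables $1/y_l$, and regard $A',B'$ as free parameters. The contours avoid the origin, and the integrand decays like $|y_l|^{-2}$ for all $A',B'$. So $\mathcal L_{A',B'}[P]$ is meromorphic in $A',B'$, and its poles can come only from the $\kappa_{0,r}$.

When $\operatorname{Re}(A'+B')$ is large and $A'+B'$ is non-real, Lemmas 1 and 2 apply to (21) itself. For this integral $J$ is a single point, so all terms with $m\ge1$ vanish. Hence $\mathcal L_{A',B'}[P]$ equals (21) there, and is its meromorphic continuation elsewhere.

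Put $u_l=1/(1-z(y_l))=\frac12+iN/y_l$. Returning to the circle in (21) and using Appendix A, we find

$$
\mathcal L_{A',B'}[P_\lambda(u)]=\frac{(2\pi)^n}{n!}N^{n(A'+B'+\nu')}M_n(A',B')\,\frac{[-A']_\lambda}{[-A'-B']_\lambda}\,P_\lambda(1^n). \tag{23}
$$

We recall two facts from [26, VI.10]. Let $H'_\lambda$ be $H_\lambda$ with the final $1$ in each factor replaced by $\theta$, and put $Q_\lambda=(H'_\lambda/H_\lambda)P_\lambda$. Then

$$
\sum_\lambda P_\lambda(u)Q_\lambda(\varrho)=\exp\Big(\theta\sum_{r\ge1}\frac{p_r(u)p_r(\varrho)}r\Big),\qquad
P_\lambda(1^n)=\frac{[n\theta]_\lambda}{H'_\lambda}. \tag{24}
$$

Let $x$ run over the points $v_j$ and $t_l$, with charges $e(v_j)=a_j+b_j$ and $e(t_l)=\beta$. We have

$$
1-\frac{x}{y_l}=\Big(1-\frac{ix}{2N}\Big)\big(1-(1-z(x))u_l\big).
$$

So (24) expands $G^{\otimes n}$ in the $P_\lambda(u)$, uniformly on the contours when all $x$ are small. By (23), $\mathcal L_{A',B'}[G^{\otimes n}]=\mathcal L_{A',B'}[1]\,\Psi_{N,m}$, where

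$$
\begin{gathered}
\Psi_{N,m}=\prod_x\Big(1-\frac{ix}{2N}\Big)^{n\,e(x)}\sum_\lambda\frac{[-A']_\lambda}{[-A'-B']_\lambda}P_\lambda(1^n)Q_\lambda(\varrho),\\
p_r(\varrho)=-\frac1\theta\sum_xe(x)\,(1-z(x))^r.
\end{gathered}\tag{25}
$$

The function $\mathcal L_{A',B'}[G^{\otimes n}]$ is holomorphic in the polydisc where all $|x|<R/2$. By the estimate (29) below, so is (25), for all $m$ once $N$ is large. The identity therefore holds in the whole polydisc.

Combining it with (14), (20) and (22) gives the exact formula

$$
\mathcal C_N=V_N\sum_{m=0}^Nc_{N,m}\int_{\substack{t_1\prec\dots\prec t_m\\ t_l\in J}}w_m(t)\,\Psi_{N,m}\,\Delta(t)^\beta\prod_l(gW)(t_l)\,dt_l, \tag{26}
$$

$$
c_{N,m}=\frac{N!\;N^{-m(1+S)-\theta m(m-1)}}{(N-m)!\,(2\pi)^m}\;\frac{M_{N-m}(A+\theta m,B+\theta m)}{M_N(0,0)}. \tag{27}
$$

### 2.4 The large-$N$ limit: proof of Theorem 1(a)

The following estimates use (7), but not the irrationality of $\theta$. Their constants do not depend on $N$, $m$ or $\lambda$. With $C_0$ fixed, they are uniform when $\theta$ and the exponents range over compact admissible sets and the $v_j$ remain bounded and separated from one another.

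**The Pochhammer ratio.** We claim that

$$
\Big|\frac{[-A']_\lambda}{[-A'-B']_\lambda}\Big|\le K^{|\lambda|}. \tag{28}
$$

Row $j$ of $\lambda$, of length $d\ge1$, contributes $\prod_{l=0}^{d-1}(Y-l)/(X-l)$, where

$$
X=S+\theta(2m+j-1),\qquad Y=A+\theta(m+j-1).
$$

We have $|Y|\le|X|+C$ and $\|X\|\ge e^{-C(1+|X|)}$. If $|X|\ge2d$, each quotient is bounded by a constant. If $|X|<2d$, use

$$
\prod_{l<d}|Y-l|\le d!\,2^{|Y|+d},\qquad \prod_{l<d}|X-l|\ge\|X\|\,(d-1)!\,2^{1-d}.
$$

The second bound holds because the $(l+1)$-th nearest integer to $X$ is at distance at least $l/2$. In both cases the row contributes at most $K^d$.

**The Jack series.** For $|x|<R/2$ we have $|p_r(\varrho)|\le C(m+1)(C_1/N)^r$. Put $\xi=4KC_1$ and let $N\ge2\xi$. The $P_\lambda$ have real coefficients and $Q_\lambda/P_\lambda>0$. The Cauchy–Schwarz inequality and (24) therefore give

$$
\begin{aligned}
\sum_\lambda(2K)^{|\lambda|}\,|P_\lambda(1^n)Q_\lambda(\varrho)|
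&\le\Big(1-\frac{\xi^2}{N^2}\Big)^{-\theta n^2/2}\exp\Big(\frac\theta2\sum_r\frac{|p_r(\varrho)|^2}r\Big(\frac{2KN}\xi\Big)^{2r}\Big)\\
&\le e^{C(m+1)^2}.
\end{aligned}\tag{29}
$$

The prefactor in (25) is at most $e^{C(m+1)}$. Hence the terms of $\Psi_{N,m}$ with $|\lambda|=d$ contribute at most $2^{-d}e^{C(m+1)^2}$.

For fixed $m$ we have $N^{-|\lambda|}P_\lambda(1^n)\to\theta^{|\lambda|}/H'_\lambda$ and $N(1-z(x))\to-ix$. We may pass to the limit term by term, and obtain $V_N\Psi_{N,m}\to\Psi_m$ uniformly. As $R$ is arbitrary, $\Psi_m$ is entire.

**The inner integral.** The denominator with index $l$ in (4) has modulus at least $c\,\|S+\theta(2m-l-1)\|$. Therefore $|w_m|\le e^{Cm^2}$. Also $|\Delta(t)^\beta|\le e^{Cm^2}$ and $\int_J|g|\,|dt|\le C$, while $W\to1$ uniformly on $J$.

**The coefficients.** For fixed $m$, Eqs. (6) and (27) give

$$
N^{-AB/\theta}c_{N,m}\to\gamma^m\mu(A+\theta m,B+\theta m).
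$$

For $m_0\le m<N$, with $m_0$ a large constant, the Morris formula gives

$$
\frac{c_{N,m+1}}{c_{N,m}}=\frac{\Gamma(1+\theta)}{2\pi}\cdot
\frac{(N-m)\,\Gamma(1+S+\theta(N+m))}{N^{1+S+\beta m}\,\Gamma(1+\theta(N-m))}\cdot
\frac{\Gamma(1+A+\theta m)\,\Gamma(1+B+\theta m)}{\Gamma(1+S+\beta m)\,\Gamma(1+S+\beta m+\theta)}.
$$

The middle factor has modulus at most $C^m$. This follows from

$$
|\Gamma(1+S+\theta(N+m))|\le CN^{\operatorname{Re}S}\,\Gamma(1+\theta(N+m))
$$

and $\Gamma'(y)/\Gamma(y)<\log y$. By Stirling's formula, the last factor has modulus at most $C^mm^{-\beta m}$. Multiplying these bounds,

$$
|N^{-AB/\theta}c_{N,m}|\le e^{C(m+1)^2}m^{-\theta m^2},\qquad 1\le m\le N. \tag{30}
$$

**Conclusion.** First we extend (26) to rational $\theta$. For non-real $S$ and fixed large $N$, both sides are continuous in $\theta$, by (28) and (29). So (26) holds for every $\theta>0$ in that case. For real non-resonant $S$, add $i\eta$ to one exponent and let $\eta\to0$. Condition (7) holds along the way with the same $C_0$.

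After multiplication by $N^{-AB/\theta}$, the $m$-th term of (26) converges to the $m$-th term of (8). It is bounded by $e^{C(m+1)^2}m^{-\theta m^2}$ uniformly in $N$. Dominated convergence proves (a), with the uniformity stated at the start of this section. ∎

### 2.5 Resonant parameters and the corollaries

**Proof of Theorem 1(b).** For $|\varepsilon|=\delta<1$,

$$
\|S+\varepsilon+\theta n\|\ge\min_{j\in\mathbb Z}\big|\delta-|j-S-\theta n|\big|.
$$

For each $n$, the set of $\delta\in(0,1)$ on which the right side is below $(n+1)^{-2}$ has measure $O((n+1)^{-2})$. By the Borel–Cantelli lemma, for almost every $\delta$ condition (7) holds on the whole circle with a single constant $C_0$.

For small $\delta$, the function $N^{-AB/\theta}\mathcal C_N$ is holomorphic in $\varepsilon$ near the closed disc. By (a) it converges uniformly on the circle. It therefore converges in the disc, and the limit at the centre is the mean of the limit over the circle. ∎

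**Removing the restrictions at non-real points.** Split each non-real point into finitely many coinciding points whose exponents satisfy (i). Displace all the non-real points by distinct positive integer multiples of a complex number $\varepsilon'$. On a small circle $|\varepsilon'|=\delta'$ the points stay separated, and their real parts are distinct except at two values of $\varepsilon'$. The convergence is uniform away from these two values, and so on the whole circle by continuity. Since $\mathcal C_N$ is holomorphic in $\varepsilon'$, the limit at $\varepsilon'=0$ is again the mean over the circle.

**Proof of Corollary 2.** Apply Theorem 1 with zero exponents and with $h$ equal to a large constant on an interval. It shows that all exponential moments of the number of points in that interval are bounded in $N$. Together with the convergence in law [9–11], this implies that $\langle\prod h(x_n)\rangle$ and the factorial moment measures converge to those of Sine$_\beta$.

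In the coordinate $x$, the $k$-point function of the ensemble with $N+k$ points is

$$
\frac{(N+k)!}{N!}\,\frac{M_N(0,0)}{M_{N+k}(0,0)}\prod_{j<l}|z(v_j)-z(v_l)|^\beta\prod_j\frac{|z'(v_j)|}{2\pi}\;\mathcal C_N,\qquad a_j=b_j=\theta.
$$

It converges to $\gamma^k|\Delta(v)|^\beta\mathcal C$, locally uniformly on distinct points. For generic $\beta$ the value $S=\beta k$ is non-resonant, and (8) becomes (10).

For (11), take $v_1=b_1=0$ and $a_1=i\eta$, enlarging $J$ if necessary, and let $\eta\to0$. The proof of (b) shows that $\mathcal C$ is continuous in $a_1$. The term $m=0$ of (8) equals $1$, and $w_1=h-1$. All other denominators involve $\|S+\theta n\|$ only with $n\ge1$. For generic $\beta$ the bounds of Section 2.4 are therefore uniform in $\eta$, and we may pass to the limit in each term. The subsets with $1\in D$ disappear, because $\alpha_+-\alpha_-\to0$. This gives (11). ∎

For (13), take $h=0$ on $J=[0,s]$. On $J^n$ the function $u_n$ is the constant $(-1)^nq^{n(n-1)/2}$, and $F$ multiplies a constant function of $n$ variables by $[n+1]_q(1-q^{-n})$. In (19) with $n=m$, the ratio of term $r$ to term $r-1$ is then

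$$
q\,\frac{(1-q^{r-m})^2(1-q^{r-m-1})}{(1-q^r)(1-q^{r+1-2m})},\qquad 1\le r\le m-1,
$$

which gives the stated $\omega_m$.

**Proof of Corollary 3.** Put $L=\sum_jn_j$ and $L(t)=\sum_{v_j\prec t}n_j$. Then $\epsilon_+=q^{-L}$ and

$$
u_n(t)=\prod_{l=1}^n\big(1-q^{l-1-L(t_l)}\big).
$$

On an ordered tuple, the integer $l-1-L(t_l)$ starts at a non-positive value and grows by at most one at each step. If $n>L$ it ends at a non-negative value, so it takes the value zero and $u_n=0$.

Now let $m>L$ in (19). A term with $m-r>L$ contains $u_{m-r}=0$. A term with $m-r\le L$ contains the factor $1-\epsilon_+q^L=0$. ∎

## 3. Conclusions and open problems

The series (8) evaluates the bulk averages of complex powers of characteristic polynomials of the circular ensembles, and with them the local statistics of Sine$_\beta$. Its $m$-th term describes $m$ particles that remain between the observation points. The coefficient of that term decays like $m^{-\theta m^2}$, which is why the series converges at every separation.

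Three questions remain open here.

First, we have treated only the circular ensembles. For the Gaussian ensembles of [1] we expect the same functions, multiplied by non-universal and possibly oscillating factors, but we have not proved this.

Second, at rational $\beta$ the individual terms can have poles, which the average in Theorem 1(b) removes. Carrying out the cancellation explicitly should produce logarithmic terms and connect (10) with the formulas of [14, 15].

Third, the series is adapted to bounded separations. Extracting large-distance asymptotics from it would require a connection formula of the kind known for Painlevé V at $\beta=2$.

## Appendix A. Jack moments of the Morris weight

We show that for large $\operatorname{Re}(A+B)$, inserting $P_\lambda(u)$ with $u_l=1/(1-z_l)$ into the Morris integral multiplies it by

$$
P_\lambda(1^n)\,\frac{[-A]_\lambda}{[-A-B]_\lambda}. \tag{A.1}
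$$

This is the Cauchy version of Kadell's integral; compare [27]. By analyticity it suffices to take $A$ and $B$ large and positive. In the variables $u_l$ the weight is proportional to

$$
|\Delta(u)|^\beta\prod_lu_l^{a-1}(1-u_l)^{b-1},\qquad a=-A-\theta(n-1),\quad b=-B-\theta(n-1),
$$

on the line $\operatorname{Re}u_l=\frac12$. For the same weight on $[0,1]^n$ with $a,b>0$, Kadell's formula [25] states that the mean of $P_\lambda$ is

$$
P_\lambda(1^n)\,\frac{[a+\theta(n-1)]_\lambda}{[a+b+2\theta(n-1)]_\lambda}.
$$

On either contour, integrate by parts with the vector field $\sum_lu_l^r(1-u_l)\partial_{u_l}$, $r\ge1$. For a symmetric polynomial $P$ this gives

$$
(a+b)\langle p_rP\rangle=a\langle p_{r-1}P\rangle+\langle\tilde P\rangle,\qquad p_0=n,
$$

where $\tilde P$ is a symmetric polynomial of degree at most $r+\deg P$ that does not depend on $a,b$. For large $|a+b|$ these linear equations determine the moments degree by degree, as rational functions of $a$ and $b$. The functions are the same for both contours, and (A.1) follows.

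## Appendix B. Consistency with known cases

**The pair correlation.** In $\tau_2(-x/2,x/2)$ we have $p_1=0$ and $p_2=\theta^2x^2$. For the partitions $(2)$ and $(1,1)$, the values of $P_\lambda/H_\lambda$ are $\pm p_2/(2+2\theta)$. The Pochhammer ratios are $(1-\beta)/(2-4\beta)$ and $3/10$. In (10) with $k=2$ one finds $w_1=1-2/(q+q^{-1})$. This gives (12).

Letting $\beta\to1$ in the displayed terms, with $x=2\pi s$, yields

$$
(2\pi)^2\rho_2=\frac{\pi^2s}6-\frac{\pi^4s^3}{60}+\frac{\pi^4s^4}{135}+\cdots,
$$

the classical GOE expansion. The $s^4$ term comes entirely from the correction $m=1$ in (10). As $\beta\to2$ that correction disappears, and we obtain $\pi^2s^2/3-2\pi^4s^4/45+\cdots$, in agreement with the sine kernel.

At $\beta=1/2$ the powers $x^{\beta+2}$ and $x^{3\beta+1}$ coincide, and both coefficients have a pole. The residues in $\theta$ are $-c_2/640$ and $c_3/16$. They cancel, since (9) gives $c_3/c_2=1/40$ there.

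**Two points on opposite sides of the axis.** Let $\theta<1$, $a_1=-\theta$, $b_2=b\in(-1,0)$ and $d=-i(v_2-v_1)$. Only one-row Jack polynomials contribute to a direct evaluation of (1), which gives

$$
\mathcal C=\frac1{\Gamma(-b)}\int_0^\infty y^{-b-1}(1+y/\theta)^{\theta-1}e^{-dy}\,dy=\theta^{-b}\,U(-b,\theta-b,\theta d),
$$

where $U$ is Tricomi's function. By Corollary 3, the series (8) has two terms. The first is

$$
\theta^{-b}\,\frac{\Gamma(1+b-\theta)}{\Gamma(1-\theta)}\;{}_1F_1(-b;\theta-b;\theta d).
$$

The second begins with $\theta^{1-\theta}\,\Gamma(\theta-b-1)\,d^{1+b-\theta}/\Gamma(-b)$. These agree with Kummer's connection formula for $U$. At the resonant point $\theta=-b=\frac12$ the value is $(2\pi)^{-1/2}e^{d/4}K_0(d/4)$, the Macdonald function found for the GOE in [1, 3].
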